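# Controllability/Observability of a Chain of Identical Descriptor Subsystems Is Eventually Periodic in Its Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how controllability and observability of a networked dynamic system (NDS) depend on its size. The NDS is a chain of $N$ identical descriptor subsystems with identical nearest neighbor connections, closed by one terminal subsystem. All system matrices are arbitrary real matrices. It is proved that the numbers of uncontrollable and unobservable modes are eventually quasi-linear: for some period, they are affine in $N$ on each residue class once $N$ is large. Well-posedness, regularity and complete controllability/observability are eventually periodic in $N$. The period and the affine functions are computable for rational data, and for generic values of shared parameters that enter rationally with rational coefficients. In these cases it is decidable whether all sufficiently long chains are controllable/observable. The length from which the law holds is not computed; computing it would solve the Skolem problem. The main step shows that the degree of the greatest common divisor of any two linear recurrence sequences of complex polynomials is eventually quasi-linear. For square arrays of identical subsystems, both periodicity and decidability are shown to fail.

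## 1. Introduction

Vehicle platoons, ladder circuits and discretized transmission lines are built by repeating one subsystem. Their designer fixes the subsystem and its connections, and wants to know for which sizes the network is controllable/observable. A test for a single size cannot answer this question, however efficient it is.

Zhou [1] gives rank conditions for regularity and complete controllability/observability of an NDS with descriptor subsystems, whose matrices may depend on parameters through a generalized linear fractional transformation (GLFT). For identical subsystems, [1] concludes that observability is independent of their number when the subsystem connection matrix (SCM) is $I_N\otimes\Phi(1)$. Such an SCM is block diagonal, so different subsystems exchange no signals. This leaves the question of what replaces size independence when they do interact.

Exact answers are known for special networks. For Laplacian dynamics on paths, cycles and grids, they involve divisibility conditions on the sizes [2, 3]. These networks have explicit trigonometric spectra. For general identical subsystems, the criteria of [4, 5] concern one network at a time. The difficulty in treating all sizes is that two families of about $N$ modes, both moving with $N$, might coincide for an irregular infinite set of lengths.

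This paper shows that this never happens in a chain. The number of unobservable modes is eventually affine in $N$ on residue classes, and for rational data the affine functions can be computed from the subsystem and connection matrices. No symmetry, passivity, diagonalizability or genericity is assumed. The restriction to one spatial dimension is necessary, since for square arrays the exceptional sizes need not be periodic and the corresponding decision problem is undecidable.

The proof goes through common zeros of linear recurrence sequences of polynomials. The closest earlier results are the following.

- Ailon and Rudnick [6] bound the degree of $\gcd(a^N-1,b^N-1)$ for multiplicatively independent polynomials $a,b$. Their argument needs $a$ and $b$ to be roots of unity at each common zero.
- Function field estimates of the type introduced by Corvaja and Zannier [7] are more flexible, but their bounds grow with $N$.
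- Amoroso, Masser and Zannier [8] bound the heights of the zeros for algebraic data, but not their number.
- Bays and Habegger [9] prove a related finiteness theorem for a curve that meets the unit torus in finitely many points.

To my knowledge, the theorem for two arbitrary recurrences and the resulting law for chains are new. The finiteness statement behind them is of the kind predicted by the Zilber–Pink conjecture for tori, and it is proved here directly. Its proof combines a height lower bound with a zero estimate on a product. The same broad strategy appears in the recent work [10] on abelian varieties, whose results are not used.

Section 2 gives the model and some known results. Section 3 states the law for chains. Section 4 treats subsystem parameters and the limits of the law. An example is given in Section 5 and concluding remarks in Section 6. The proofs are in the appendix.

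The following notation is used. FCR means full column rank, and $\mathbb G_m$ is the multiplicative group. For vectors $y$ and $a$, $y^a=\prod y_i^{a_i}$. The coefficient of $\sigma^a$ in a series $\varphi$ is $[\sigma^a]\varphi$. By convention, $\deg\gcd(0,0)=\infty$.

## 2. System Description and Some Preliminaries

As in [1], subsystem $\mathbf\Sigma_i$ is described by

$$
\begin{bmatrix}E(i)\dot x(t,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}A_{xx}(i)&A_{xv}(i)&B_x(i)\\ A_{zx}(i)&A_{zv}(i)&B_z(i)\\ C_x(i)&C_v(i)&D_u(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix}. \tag{1}
$$

Here $u,y$ are external signals, $v,z$ are internal signals, and $E(i)$ is square. The derivative may be replaced by a forward shift. The connections are $v(t,i)=\sum_j\Phi_{ij}z(t,j)$.

A *chain* of length $N\ge3$ consists of $\mathbf\Sigma_0,\ldots,\mathbf\Sigma_N$ under the following assumptions. All matrices in them are real and independent of $N$.

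- The subsystems $\mathbf\Sigma_1,\ldots,\mathbf\Sigma_N$ are identical. The terminal subsystem $\mathbf\Sigma_0$ is arbitrary.
- For $1\le i,j\le N$, the block $\Phi_{ij}$ depends only on $j-i$ and vanishes when $|j-i|>1$.
- The blocks $\Phi_{00},\Phi_{01},\Phi_{10},\Phi_{0N},\Phi_{N0}$ are arbitrary. The other blocks involving index $0$ vanish.

The model includes rings, ladders, and several chains of length $N$ attached to a fixed network. Sensors and actuators may be placed in $\mathbf\Sigma_0$, in every repeated subsystem, or in both.

Let $\Phi_N$ be the SCM, and let $E,A_{xx},\ldots$ be the block diagonal matrices formed from (1). Define

$$
\Xi_N(\lambda)=\begin{bmatrix}\lambda E-A_{xx}&-A_{xv}\\ -C_x&-C_v\\ -\Phi_NA_{zx}&I-\Phi_NA_{zv}\end{bmatrix}. \tag{2}
$$

Let $\Theta_N(\lambda)$ be obtained by deleting the second block row, and $\Xi_{\infty,N}$ by replacing the first block row with $[E\ \ 0]$. The NDS is *well-posed* if $I-\Phi_NA_{zv}$ is invertible.

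**Lemma 1** ([1, Theorems 1 and 2]). A well-posed NDS is regular if and only if $\det\Theta_N\not\equiv0$. A well-posed regular NDS is completely observable if and only if $\Xi_{\infty,N}$ is of FCR and $\Xi_N(\lambda)$ is of FCR for every $\lambda\in\mathbb C$.

Let $\nu_o(N)$ be the degree of the gcd of the maximal minors of $\Xi_N(\lambda)$. For a well-posed NDS, constant row and column operations reduce (2) to the PBH observability pencil and an identity block. Thus $\nu_o(N)$ counts the finite unobservable modes with multiplicity. When $E=I$, it is the dimension of the unobservable subspace. Define $\nu_c(N)$ in the same way from the dual NDS, which is again a chain.

A function $\nu$ with values in $\mathbb Z\cup\{\infty\}$ is *eventually quasi-linear* (EQL) if there is an integer $L\ge1$ with the following property. On each residue class $b$ modulo $L$, either $\nu(N)=\infty$ for all large $N$, or

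$$
\nu(N)=a_bN+c_b\quad\text{for all large }N,
$$

with rational $a_b,c_b$. These finitely many data are called the *law* of $\nu$. A set is *eventually periodic* if its indicator function is EQL.

A *linear recurrence sequence* (LRS) over a field is a sequence whose generating function is rational over that field. Three classical results are needed.

**Lemma 2** (Skolem–Mahler–Lech [11]). Let $\gamma_1,\ldots,\gamma_n$ be nonzero elements of a field of characteristic zero, with no $\gamma_i/\gamma_j$ $(i\ne j)$ a root of unity. If the polynomials $a_i$ are not all zero, then $\sum a_i(N)\gamma_i^N=0$ for only finitely many $N\in\mathbb N$. Consequently, the zero set of any LRS over such a field is eventually periodic.

**Lemma 3** (Brownawell–Masser [12]). Let $u_1,\ldots,u_n$ be nonzero rational functions on a smooth projective curve of genus $g$ in characteristic zero, with all zeros and poles in a finite set $S$. If $\sum u_i=0$ and no proper subsum vanishes, then $\deg(u_i/u_j)\le n^2(|S|+2g)$.

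**Lemma 4** (Ihara–Serre–Tate [13]; see [14] for an algorithm). An irreducible curve in $\mathbb G_m^2$ that is not a coset of a subtorus contains only finitely many points whose coordinates are roots of unity. These points can be computed.

## 3. Controllability/Observability of a Chain

The main result is the following.

**Theorem 1.** For every chain, $\nu_o(N)$ and $\nu_c(N)$ are EQL. The following sets of lengths are eventually periodic:

- those for which the chain is well-posed;
- those for which it is well-posed and regular;
- those for which it is well-posed, regular and completely observable (respectively, completely controllable).

All these laws are computable if the matrix entries are rational. The same holds if they are given elements of $\mathbb Q(t_1,\ldots,t_s)$, with $t_1,\ldots,t_s$ algebraically independent real numbers.

On each residue class, long regular chains therefore have no finite unobservable mode, a fixed positive number of them, or a number that grows linearly with $N$. Since a law is a finite object, it can be inspected.

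**Corollary 1.** For a chain with rational data, it is decidable whether it is well-posed, regular and completely controllable/observable for all sufficiently large $N$. It is also decidable whether this holds for infinitely many $N$.

Theorem 1 is derived from the following extension of Lemma 2.

**Theorem 2.** Let $f_N,g_N\in\mathbb C[\lambda]$ be two LRSs over $\mathbb C(\lambda)$. Then $\deg\gcd(f_N,g_N)$ is EQL. Its law is computable when the generating functions are given over $\mathbb Q(t_1,\ldots,t_s)(\lambda)$, with $t_1,\ldots,t_s$ algebraically independent.

Lemma 2 describes the lengths at which one fixed $\lambda$ is a common zero. It says nothing about common zeros that move with $N$. The proof of Theorem 2 removes the common factor of the two recurrences and shows that the remaining common zeros lie in one finite set for all large $N$.

The central step, Lemma 9, bounds their number independently of $N$. It constructs a hypersurface of degree $O(N)$ whose equation has height at least $cN^2$. If there were many common zeros, short Taylor expansions at them would determine this equation, and its height would be smaller than $cN^2$.

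## 4. Dependence on Subsystem Parameters and on Spatial Dimension

Suppose that the matrices of a chain are rational functions of a parameter vector $p$, as they are under a GLFT. The repeated subsystems share the same parameters, so the entries of the network matrices are far from independent.

**Corollary 2.** There is a set of parameter vectors of full measure on which $\nu_o(N)$, $\nu_c(N)$ and the properties in Theorem 1 are independent of $p$, simultaneously for all $N$. These generic numbers are EQL, and the generic properties are eventually periodic. Their laws are computable if the rational functions have rational coefficients.

*Proof.* Let $k$ be the field generated by the coefficients. Almost every $p$ has coordinates algebraically independent over $k$. For all such $p$, the field $k(p)$ is isomorphic to the same rational function field. Ranks and degrees of gcds are preserved by this isomorphism, so Theorem 1 applies. ◇

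The next result gives two limits of Theorem 1. The *Skolem problem* asks whether a given rational LRS has a zero term; its decidability is a long-standing question. A *square array* has identical subsystems at the points of $\{0,\ldots,N-1\}^2$, with translation invariant nearest neighbor connections. Connections leaving the square are omitted.

**Theorem 3.**

1. The Skolem problem reduces to deciding whether a chain with rational data is observable for every $N$. Hence an algorithm computing a length from which the law of Theorem 1 holds would solve the Skolem problem.
2. Consider square arrays with rational data and $E=I$ that are well-posed for every $N$. It is undecidable whether such an array is observable for all $N$, and also whether it is observable for all large $N$. One such array is unobservable exactly when $N-1$ is a power of two.

## 5. An Example

Two RC lines with $N$ nodes each are attached to a hub whose voltage $x_0$ is measured. Each node of the second line has a leakage conductance $p$. With unit resistors and capacitors,

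$$
\dot x_0=x_1+x_1'-2x_0,\quad \dot x_i=x_{i-1}-2x_i+x_{i+1},\quad \dot x_i'=x_{i-1}'-(2+p)x_i'+x_{i+1}',
$$

where $x_0'=x_0$ and $x_{N+1}=x_{N+1}'=0$. If $x_0\equiv0$, the lines evolve separately and $x_1+x_1'\equiv0$. Each line is observable from its first node. Thus $\nu_o(N)$ is the number of eigenvalues shared by the two lines.

These eigenvalues are $2\cos\theta-2$ and $2\cos\theta'-2-p$, with $\theta,\theta'\in\{j\pi/(N+1):1\le j\le N\}$. For $p=0$, one has $\nu_o(N)=N$. For $p=1$, the classification in [15] shows that the only solutions of $\cos\theta'-\cos\theta=1/2$ are

$$
(\theta',\theta)=(\tfrac\pi3,\tfrac\pi2),\ (\tfrac\pi2,\tfrac{2\pi}3),\ (\tfrac\pi5,\tfrac{2\pi}5),\ (\tfrac{3\pi}5,\tfrac{4\pi}5).
$$

Hence $\nu_o(N)=2\cdot\mathbf 1_{5\mid N+1}+2\cdot\mathbf 1_{6\mid N+1}$, which has period $30$.

Now keep $p=1$ and change both grounding resistors at the far ends to $1/4$. The trigonometric formulas no longer apply. The first line has characteristic polynomial

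$$
f_N=\frac{(\alpha+3)\alpha^N-(\alpha^{-1}+3)\alpha^{-N}}{\alpha-\alpha^{-1}},\qquad \alpha+\alpha^{-1}=\lambda+2 .
$$

The polynomial $g_N$ of the second line is the same expression in $\beta$, where $\beta+\beta^{-1}=\lambda+3$. The functions $\alpha,\beta$ are multiplicatively independent, because a field automorphism inverts either one and fixes the other.

Steps 1 and 2 in the proof of Theorem 2 now leave only two possibilities for a common zero when $N$ is large. Either $\alpha$ and $\beta$ are both roots of unity, or one of them lies in $\{\pm1,-3,-1/3\}$. Direct substitution excludes the second case, where $f_N=(\pm1)^N(N+1\pm3N)$ at $\alpha=\pm1$. In the first case,

$$
\alpha^{2N+2}-1=3\alpha(1-\alpha^{2N}).
$$

Then $(\alpha^{2N+2}-1)/3$ is an algebraic integer all of whose conjugates have modulus less than one. It is therefore zero, which forces $\alpha^2=1$, a case already excluded. So this network is observable for all sufficiently large $N$.

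## 6. Concluding Remarks

For a chain of identical descriptor subsystems, finitely many numbers describe controllability and observability at all large lengths. For rational data, they can be computed from the subsystem and connection matrices. No general law of this form exists for square arrays.

The results concern exact ranks and give no bound on control energy or on the distance to uncontrollability. It would be useful to bound the period in terms of the subsystem, and to find physical conditions under which square arrays also obey a quasi-linear law.

## Appendix: Proof of the Technical Results

### Heights and Taylor coefficients

Arbitrary real data generate a finitely generated field, so heights over such fields are needed; compare [16]. Let $k_0=\mathbb Q(t_1,\ldots,t_s)$ and let $K$ be its algebraic closure. Give $k_0$ the following absolute values $v$ and masses:

- the Gauss extension of each $p$-adic absolute value, with mass $1$;
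- $\exp(-\operatorname{ord}_q)$ for each nonconstant irreducible $q\in\mathbb Z[t]$ up to sign, with mass $\deg q$ plus the logarithmic Mahler measure of $q$;
- $\exp(\deg)$, with mass $1$;
- evaluation at the points of the unit torus with algebraically independent coordinates, with Haar probability measure.

Unique factorization gives the product formula $\int\log|x|_v\,dv=0$ for $x\ne0$. It persists in finite extensions when each mass is divided according to local degrees. Put $\iota_v=1$ for archimedean $v$ and $\iota_v=0$ otherwise.

For a nonzero vector or polynomial $x$, let $|x|_v$ be the largest absolute value of its entries or coefficients. Put $h(x)=\int\log|x|_v\,dv$ and $\operatorname{ht}(x)=h(1,x)$. The following facts are standard; the local inequalities are in [17, Chapters 1 and 2].

**(H1)** Only finitely many elements of $K$ have bounded height and bounded degree over $k_0$. Indeed, the coefficients of their minimal polynomials are quotients of integer polynomials of bounded degree and bounded Mahler measure.

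**(H2)** For a nonzero Laurent polynomial $F$, let $m_v(F)$ be $\log|F|_v$ if $v$ is nonarchimedean, and the mean of $\log|F(z)|_v$ on the unit torus otherwise. Then $m_v$ is additive on products and unchanged by $z\mapsto z^N$. It is at least $\log|F_a|_v$ for every vertex $a$ of the Newton polytope. Hence $m(F)=\int m_v(F)\,dv\ge0$. For polynomials in a fixed number of variables, $|m(F)-h(F)|=O(\deg F)$.

**(H3)** For a subspace $U\subset K^n$, let $h(U)$ be the height of its Plücker vector, using Euclidean norms at archimedean $v$. Then $h(U)=h(U^\perp)$, where $U^\perp$ is the annihilator. For any basis $b_i$ of $U$, one has $h(U)\le\sum_i(h(b_i)+\log n)$.

The next lemma is the nonsingular case of Eisenstein's theorem.

**Lemma 5.** Let $p\in K[\tau_1,\ldots,\tau_e,w]$ satisfy $p(0,0)=0$ and $p_w(0,0)\ne0$. The series $w(\tau)$ with $w(0)=0$ and $p(\tau,w(\tau))=0$ satisfies $|[\tau^b]w|_v\le R_v^{|b|}$, where $R_v\ge1$ and $\int\log R_v\,dv=2h(p)+O(1)$.

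*Proof.* Put $\rho=|p|_v/|p_w(0,0)|_v$. Write the equation as $w=\sum\gamma_{bl}\tau^bw^l$, where $2|b|+l\ge2$ and $|\gamma_{bl}|_v\le\rho$. Rescaling $w$ by $\rho$ and $\tau$ by $\rho^2$ makes all coefficients at most $1$ in absolute value. For nonarchimedean $v$, the same then holds for the solution. For archimedean $v$, the solution is majorized by the convergent solution of the equation with all coefficients equal to $1$. Take $R_v=c^{\iota_v}\rho^2$, with $c$ depending only on $e$. ◇

Fix a smooth projective curve $\mathcal C$ over $K$ and a function $\lambda$ on it of degree $d\ge1$. Write $\operatorname{ht}(P)=\operatorname{ht}(\lambda(P))$ and $\partial=d/d\lambda$. Choose a generator $\theta\neq0$ of $K(\mathcal C)$ over $K(\lambda)$ that is integral over $K[\lambda]$.

Given finitely many nonzero functions, choose $q\in K[\lambda]$ such that the following hold on $\mathcal C^\circ=\{\lambda\ne\infty,\ q(\lambda)\ne0\}$. The map $\lambda$ is unramified, and the coordinate ring is $\mathcal O=K[\lambda,1/q][\theta]$. The given functions, $\theta$, and their inverses are units, and their values are simple roots of their minimal equations over $K[\lambda]$.

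For each of these functions $\varphi$ and each $P\in\mathcal C^\circ$, Lemma 5 gives, with $\sigma=\lambda-\lambda(P)$,

$$
|\varphi(P)|_v\le R_v(P),\qquad \Big|[\sigma^a]\frac{\varphi}{\varphi(P)}\Big|_v\le R_v(P)^a,\qquad \int\log R_v(P)\,dv\le c_1(1+\operatorname{ht}P). \tag{a.1}
$$

Below, $\mathcal C^\circ$ is chosen in this way for the fixed functions under discussion. Implied constants never depend on $N$ or $P$.

### Bounded height

For $K=\overline{\mathbb Q}$, the next lemma follows from [8, Theorem 1.4]. The proof given here also covers transcendental data. Like [8], it uses Siegel's lemma and Wronskians.

**Lemma 6.** Let $\varphi_0,\ldots,\varphi_n\in K(\mathcal C)^*$ have pairwise nonconstant ratios. If $N$ is large, $P\in\mathcal C^\circ$, $z\in K^{n+1}\setminus\{0\}$ and $\sum z_i\varphi_i(P)^N=0$, then $\operatorname{ht}P=O(1+h(z)/N)$.

*Proof.* We may assume $n\ge1$ and $\varphi_0=1$. After translating $\lambda$ by an integer, assume $q(0)\ne0$. The case $\lambda(P)=0$ is trivial and is excluded. For small constants $\kappa>0$ and $0<\rho<1/2$, put

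$$
\ell=\lfloor\kappa N\rfloor,\qquad T=\lfloor(n+1-\rho)\ell/n\rfloor .
$$

*Step 1: auxiliary functions.* Seek $b_0,\ldots,b_n$, not all zero, in the span of the $\lambda^a\theta^c$ with $a<\ell$ and $c<d$, such that

$$
b_i\equiv b_0\varphi_i^N\pmod{\lambda^T\mathcal O},\qquad 1\le i\le n. \tag{a.2}
$$

These are $ndT$ linear equations in $(n+1)d\ell$ unknowns. After denominators are cleared, their coefficients lie in a fixed ring that is finite and free over $\mathbb Z[t]$. In a basis of this ring, the degrees and the logarithms of the integer coefficients are $O(N)$.

Seek the unknowns in this ring, with degree at most $c'N$ in each $t_i$. For large $c'$, this is an integer system in which the unknowns outnumber the equations by a fixed factor greater than one. Siegel's lemma gives a solution whose coefficient vector $b$ has $h(b)=O(N)$.

*Step 2: nonvanishing.* A nonzero $b_i$ has at most $d\ell+O(1)<dT$ zeros, so it is not divisible by $\lambda^T$. By (a.2), if one $b_i$ were zero then all would be. Thus all $u_i=b_i\varphi_i^{-N}$ are nonzero.

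The $u_i$ are linearly independent over $K$. Otherwise, Lemma 3 applied to a minimal relation would give

$$
N-2d\ell-O(1)\le\deg(u_i/u_j)\le(n+1)^3d\ell+O(1)
$$

for some $i\neq j$. Fix $\kappa$ small enough to exclude this.

The Wronskian $W=\det(\partial^ju_i)$ is therefore nonzero. The function

$$
W\prod_i\varphi_i^N=\det\big((\partial-N\,\partial\varphi_i/\varphi_i)^jb_i\big)
$$

has at most $(n+1)d\ell+O(1)$ poles, counted with multiplicity. Subtracting the column of $u_0$ from the others shows that $W$ vanishes to order at least $n(T-n)$ at each of the $d$ points over $\lambda=0$. Hence $\operatorname{ord}_PW\le d\rho\ell+O(1)$.

It follows that the nonzero function $u=\sum z_i\varphi_i(P)^Nu_i$ has order

$$
j=\operatorname{ord}_Pu\le\operatorname{ord}_PW+n\le d\rho\ell+O(1).
$$

Put $\xi=(\partial^ju/j!)(P)\ne0$. The relation at $P$ gives two expressions for this number:

$$
\xi=\sum z_iX_i(P)=\sum z_iY_i(P),\qquad X_i=\varphi_i^N\frac{\partial^ju_i}{j!},\quad Y_i=\varphi_i^N\frac{\partial^j(u_i-u_0)}{j!}.
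$$

*Step 3: the product formula.* The first expression and (a.1) give, at every $v$,

$$
|\xi|_v\le|z|_v|b|_v\max(1,|\lambda(P)|_v)^\ell\,R_v(P)^{j+d}\,2^{O(N)\iota_v}. \tag{a.3}
$$

Now expand $Y_i$ in powers of $\lambda$ at the $d$ fixed points over $0$. By (a.1), its $a$-th coefficient is at most $|b|_vA_v^{N+a}$ in absolute value. Here $A_v$ is independent of $N$ and $P$, is at least $R_v$ at these points, and has an integrable logarithm. By (a.2), the coefficients with $a<T-j$ vanish.

Let $V$ be the set of $v$ with $|\lambda(P)|_v<(2^{\iota_v}A_v)^{-1}$. For $v\in V$, the $d$ series for $\theta$ converge at $\lambda(P)$ and give all roots of its equation. One of them equals $\theta(P)$, and the corresponding series for $Y_i$ sums to $Y_i(P)$. Thus

$$
|\xi|_v\le|z|_v|b|_v\,(2n+2)^{\iota_v}A_v^{N+T}\,|\lambda(P)|_v^{T-j}\qquad(v\in V). \tag{a.4}
$$

Also, $-\int_V\log|\lambda(P)|_v\,dv\ge\operatorname{ht}P-O(1)$. Apply the product formula to $\xi$, using (a.4) on $V$ and (a.3) elsewhere. This gives

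$$
\big(T-\ell-j-c_1(j+d)\big)\operatorname{ht}P\le h(z)+O(N).
$$

We have $T-\ell\ge\ell/(2n)-1$, and $c_1$ is independent of $\rho$. Choose $\rho$ with $(1+c_1)d\rho\le1/(4n)$. The coefficient on the left is then at least $\ell/(4n)-O(1)$, and the lemma follows. ◇

### A height lower bound and a zero estimate

Nonzero functions are called *independent modulo constants* if no nontrivial Laurent monomial in them is constant. The next lemma is a form of the Bogomolov property for translates of a curve; compare [18].

**Lemma 7.** Let $\beta_1,\beta_2\in K(\mathcal C)^*$ be independent modulo constants. There is $c>0$ with the following property. If $\eta_1,\eta_2\in K^*$ and a nonzero Laurent polynomial $Q$ satisfies $Q(\eta_1\beta_1^N,\eta_2\beta_2^N)=0$, then $m(Q)\ge cN^2$.

*Proof.* Let $p$ be the irreducible equation of the curve $(\beta_1,\beta_2)$. This curve is not a coset. Its stabilizer in $\mathbb G_m^2$ therefore has finite order $n_0$, and the Newton polygon of $p$ is two-dimensional.

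Write $p_\gamma(x)=p(x/\gamma)$. Then $Q(x^N)$ is divisible by $p_\gamma$ for all $N^2$ solutions of $\gamma^N=\eta$. At least $N^2/n_0$ of these factors are pairwise nonassociate. By (H2), it suffices to show that $\inf_{\gamma\in(K^*)^2}m(p_\gamma)>0$.

Let $\Delta_v(\gamma)$ be $m_v(p_\gamma)$ minus the average of $\log|p_a\gamma^{-a}|_v$ over the vertices $a$. Then $\Delta_v\ge0$, and the product formula gives $m(p_\gamma)=\int\Delta_v(\gamma)\,dv$.

For archimedean $v$, $\Delta_v$ is a continuous function of $\log|\gamma|_v\in\mathbb R^2$. This function depends only on the restriction of $v$ to a fixed field containing the coefficients of $p$. It tends to infinity at infinity, because the polygon is two-dimensional. It is therefore enough to show that it never vanishes: its minimum is then positive and has a positive integral over the archimedean $v$.

Suppose $\Delta_v(\gamma)=0$. Every vertex coefficient of $p_\gamma$ then has logarithmic modulus $m_v(p_\gamma)$. Take $n\in\mathbb Z^2$ not orthogonal to any edge, and $\omega$ on the unit torus. The two extreme coefficients of

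$$
x\mapsto p_\gamma(\omega_1x^{n_1},\omega_2x^{n_2})
$$

have that same modulus. Its logarithmic Mahler measure is thus at least $m_v(p_\gamma)$, while its mean over $\omega$ is exactly $m_v(p_\gamma)$. By continuity, equality holds for every $\omega$. Jensen's formula shows that all its nonzero roots have modulus one.

Hence the image of $\{p_\gamma=0\}$ under $(\log|x_1|,\log|x_2|)$ contains no nonzero point of the line $\mathbb Rn$. These lines are dense, so the image has empty interior.

On the other hand, $d\log\beta_1/d\log\beta_2$ is nonconstant. If it were constant, residues would show that it is rational, contradicting independence. At a point where it is not real, the logarithmic modulus map is a local diffeomorphism. This is a contradiction. ◇

The following is a weak form of Dyson's lemma, proved by intersection theory as in [19]. The Riemann–Roch space of a divisor is denoted by $\mathcal L(\cdot)$.

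**Lemma 8.** Fix $c_0$. Let $Y$ be a smooth projective curve and let $0\ne G\in\mathcal L(E_1)\otimes\mathcal L(E_2)$. Here $E_1,E_2$ are effective divisors on $\mathcal C,Y$, with $E_1$ supported outside $\mathcal C^\circ$, $\deg E_1\le c_0NM$ and $\deg E_2\le\delta_YM$, for positive integers $M,\delta_Y$.

Let $P_1,\ldots,P_D\in\mathcal C^\circ$ be distinct, and let $Q_1,\ldots,Q_D\in Y\setminus E_2$ be distinct. Give the local parameters $\sigma$ on $\mathcal C$ and $\tau$ on $Y$ the weights $1$ and $N$. Suppose that $G$ has weighted order at least $\varepsilon NM$ at each $(P_l,Q_l)$, where $0<\varepsilon<1$ and $N\ge4\delta_Y/\varepsilon$. Then $D=O(\delta_Y/\varepsilon^2)$, with a constant depending only on $\mathcal C^\circ$, $\lambda$ and $c_0$.

*Proof.* Put $d_2=\delta_YM$, and let $G'$ be a general linear combination of $G,\partial G,\ldots,\partial^{d_2}G$. Both $G$ and $G'$ lie in $\mathcal L(E_1')\otimes\mathcal L(E_2)$ for some $E_1'$ of degree $d_1=O(NM)$ supported outside $\mathcal C^\circ$. Consider their zero divisors as sections.

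A component of the divisor of $G$ that is not a fiber of either projection has multiplicity $\mu\le d_2$. Since $\partial$ is generically transverse to it, $\partial^\mu G$ does not vanish on it. Thus the two divisors share only fibers. Remove all fibers from both. The remaining divisors have no common component, and their intersection number is at most $2d_1d_2$.

Before this removal, both weighted orders at $(P_l,Q_l)$ are at least $\varepsilon NM-d_2\ge3\varepsilon NM/4$. In each divisor, the multiplicities of the fibers $\{P\}\times Y$ sum to at most $d_1$, and those of the fibers $\mathcal C\times\{Q\}$ to at most $d_2$. So for all but $O(\delta_Y/\varepsilon)$ indices $l$, each of the two fibers through $(P_l,Q_l)$ removes weighted order at most $\varepsilon NM/4$.

At these indices, the local intersection number of the remaining divisors is at least $(\varepsilon NM/4)^2/N$. Indeed, substituting $\tau=\tilde\tau^N$ multiplies the intersection number by $N$ and turns weighted order into multiplicity. Therefore

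$$
\big(D-O(\delta_Y/\varepsilon)\big)\,\varepsilon^2NM^2/16\le2d_1d_2=O(\delta_YNM^2),
$$

which proves the lemma. ◇

### The number of common zeros

**Lemma 9.** Let $\alpha_1,\ldots,\alpha_r\in K(\mathcal C)^*$ be independent modulo constants, and put

$$
y(P)=\big(\lambda(P),\alpha_1(P)^N,\ldots,\alpha_r(P)^N\big)\in\mathbb A^{r+1}.
$$

For all $H$ and $\delta$ there is $B$ with the following property. If $N\ge B$ and $Z\subset\mathbb A^{r+1}$ is irreducible of dimension at most $r-1$ and degree at most $\delta$, then

$$
S=\{P\in\mathcal C^\circ:\operatorname{ht}P\le H,\ y(P)\in Z\}
$$

has at most $B$ elements.

*Proof.* Use induction on $e=\dim Z$, for all $\delta$ at once. Name the coordinates $y_0,\ldots,y_r$. If $y_0$ is constant on $Z$, which includes the case $e=0$, then $|S|\le d$. If some $y_i$ with $i\ge1$ vanishes on $Z$, then $S$ is empty. Exclude these cases.

By Bézout's theorem and induction, it suffices to find a polynomial of bounded degree that vanishes on $y(S)$ but not on $Z$. Suppose therefore that

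$$
\text{every polynomial of degree at most }k+2\delta\text{ that vanishes on }y(S)\text{ vanishes on }Z. \tag{a.5}
$$

We obtain a contradiction by choosing a small $\varepsilon$, then a large $k$, and then taking $N$ large. Implied constants may depend on $H$ and $\delta$, but not on $Z$, $\varepsilon$ or $k$.

Renumber so that $u=(y_0,\ldots,y_{e-1})$ is a transcendence basis of $K(Z)$. Since $e+1\le r$, we may project onto $(y_0,\ldots,y_{e+1})$. This preserves the dimension, the degree bound and (a.5). So assume $r=e+1$. For $j=e,e+1$, let $p_j(u,y_j)$ be the irreducible relation on $Z$. Its degree is at most $\delta$.

*Step 1: a hypersurface of degree $O(N)$.* Let $X$ be the closure of the image of

$$
\psi:\mathcal C^\circ\times Z\to\mathbb A^{e+2},\qquad \psi(P,y)=\big(y_0,\ y_1\alpha_1(P)^{-N},\ldots,y_r\alpha_r(P)^{-N}\big).
$$

If $\dim X=e$, then $Z$ is stable under all $(\alpha(P)/\alpha(P'))^N$, acting on the last $r$ coordinates. By independence, these generate a Zariski dense subgroup of $\mathbb G_m^r$. This would force $\dim Z\ge r$. Hence $X$ is a hypersurface, with irreducible equation $F$.

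An affine linear form pulls back under $\psi$ to degree $O(N)$ on $\mathcal C$ and degree one on $Z$. Since $\mathcal C$ is a curve, the bihomogeneous Bézout theorem gives $\deg F\le c_2N$ for an integer constant $c_2$. Put $M=2c_2N$.

*Step 2: a lower bound for $m(F)$.* Take the monomial valuation $w$ on $K(u)$ that is trivial on $K$ and assigns rationally independent real values to $y_0,\ldots,y_{e-1}$. Extend it to $K(Z)$. Its value group has rational rank $e$, and its residue field is $K$. Thus

$$
\Lambda=\{a\in\mathbb Z^{e+2}:w(y^a)=0\}
$$

is a saturated lattice of rank two.

Two monomials of each $p_j$ have the same value, and their quotient must involve $y_j$. This gives two independent vectors of $\Lambda$ with entries bounded by $\delta$. So only finitely many lattices $\Lambda$ can occur. Fix a basis $a_1,a_2$ for each.

Put $\alpha_0=1$ and $\beta_i=\alpha^{-a_i}$. Since $w(y_0)\ne0$, deleting the first coordinate is injective on $\Lambda$. Hence $\beta_1,\beta_2$ are independent modulo constants. Let $\eta_i\in K^*$ be the residue of $y^{a_i}$.

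The terms of $F$ whose exponents $a$ minimize $w(y^a)$ have the form $z^{a_0}Q(z^{a_1},z^{a_2})$. Divide the identity $F(\psi(P,y))=0$ by $y^{a_0}$ and take residues. This gives $Q(\eta_1\beta_1(P)^N,\eta_2\beta_2(P)^N)=0$ for every $P$. The coefficients of $Q$ are among those of $F$. By (H2) and Lemma 7,

$$
m(F)\ge h(F)-O(N)\ge h(Q)-O(N)\ge c_3N^2-O(N), \tag{a.6}
$$

where $c_3>0$ is independent of $Z$.

*Step 3: choice of points.* By (a.5), the polynomials in $(u,y_j)$ of degree at most $\deg p_j$ that vanish on $y(S)$ are the scalar multiples of $p_j$. The points of $y(S)$ have height $O(N)$. Cramer's rule therefore gives

$$
h(p_j)=O(N). \tag{a.7}
$$

The polynomial $J=y_0\,(\partial p_e/\partial y_e)(\partial p_{e+1}/\partial y_{e+1})$ has degree at most $2\delta$ and is nonzero on $Z$. By (a.5), no nonzero polynomial in $u$ of degree at most $k$ vanishes at all points of $y(S)$ where $J\ne0$. So there are $D=\binom{k+e}{e}$ such points $y(P_1),\ldots,y(P_D)$ at which these polynomials interpolate arbitrary values.

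At $y(P_l)$ the variety $Z$ is smooth, with local coordinates $\tau_i=y_i/y_i(P_l)-1$ for $i<e$. Let $\mathcal P_M$ be the space of polynomials of degree at most $M$ on $\mathbb A^{e+2}$. Consider the linear functionals on $\mathcal P_M$ given by

$$
\Pi\mapsto[\sigma^a\tau^b](\Pi\circ\psi)\ \text{ at }(P_l,y(P_l)),\qquad a+N|b|<\varepsilon NM,\quad 1\le l\le D. \tag{a.8}
$$

*Step 4: these functionals determine $F$.* Let $U\subset\mathcal P_M$ consist of the multiples of $F$. We claim that $U$ is the common kernel of (a.8). It is clearly contained in that kernel. Suppose that $\Pi$ is in the kernel and $\Pi\circ\psi\ne0$.

We construct an irreducible curve $Y_0\subset Z$ through all the $y(P_l)$, of degree at most $\delta(k+2)^{e-1}$, such that $\Pi\circ\psi$ is nonzero on $\mathcal C^\circ\times Y_0$. For $e=1$, take $Y_0=Z$.

For $e\ge2$, let $\ell_l$ be the Lagrange polynomials of the chosen points. The polynomials $1-\sum_l\ell_l$ and $\ell_l\cdot(y_i-y_i(P_l))$ have exactly these points as common zeros. Their products with affine linear forms have degree at most $k+2$. They define an injective morphism from the complement of the points in $Z$ to a projective space.

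By Bertini's irreducibility theorem [20], $e-1$ general members of this linear system cut that complement in an irreducible curve. The curve can be taken not to lie in a prescribed proper closed subset of $Z$. Its closure contains every $y(P_l)$, because $e-1$ equations on $Z$ have no isolated solution. This closure is the required $Y_0$.

Apply Lemma 8 on the smooth projective model of $Y_0$, at one point above each $y(P_l)$. Every $\tau_i$ vanishes there, so the weighted orders are at least $\varepsilon NM$. For large $N$ we obtain

$$
k^e/e!\le D=O\big((k+2)^{e-1}/\varepsilon^2\big).
$$

Choose $k=k(\varepsilon)$ large enough to make this false. The claim follows.

*Step 5: an upper bound for $m(F)$.* The value of (a.8) on a monomial $z^n$ with $|n|\le M$ is

$$
\lambda(P_l)^{n_0}\cdot[\sigma^a]\prod_{i\ge1}\Big(\frac{\alpha_i}{\alpha_i(P_l)}\Big)^{-Nn_i}\cdot[\tau^b]\prod_{i\ge0}\Big(\frac{y_i}{y_i(P_l)}\Big)^{n_i}.
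$$

The first product has at most $NM$ factors, and the second at most $M$. By (a.1), (a.7) and Lemma 5, the absolute value is at most

$$
\max(1,|\lambda(P_l)|_v)^M\,R_v^{\,a}\,(R'_v)^{|b|}\Big[\binom{NM+a}{a}2^{O(M)}\Big]^{\iota_v},
$$

where $\int\log R_v\,dv=O(1)$ and $\int\log R_v'\,dv=O(N)$. Now $a<\varepsilon NM$, $|b|<\varepsilon M$ and $\log\binom{NM+a}{a}=O(\sqrt\varepsilon\,NM)$. Each nonzero functional thus has height $O(\sqrt\varepsilon N^2+N)$. By Step 4, the functionals span $U^\perp$. Hence (H3) gives

$$
h(U)\le\dim\mathcal P_M\cdot O(\sqrt\varepsilon N^2+N). \tag{a.9}
$$

On the other hand,

$$
h(U)\ge\dim U\cdot m(F). \tag{a.10}
$$

To see this, use the basis $Fz^n$ with $|n|\le M-\deg F$. At a nonarchimedean $v$, its Plücker vector has norm $|F|_v^{\dim U}$, since multiplication by the nonzero reduction of the normalized $F$ is injective.

At an archimedean $v$, diagonalize its Gram matrix by polynomials $\Pi_i$ that are orthonormal on the unit torus. They arise from the monomials by a unitary change of basis, so $\sum|\Pi_i|^2=\dim U$ on the torus. Jensen's inequality gives

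$$
\log\det(\mathrm{Gram})=\sum_i\log\int|F|^2|\Pi_i|^2\ \ge\ \sum_i\int|\Pi_i|^2\log|F|^2=2\dim U\cdot m_v(F).
$$

This proves (a.10).

Since $\deg F\le M/2$, we have $\dim U\ge2^{-e-2}\dim\mathcal P_M$. Equations (a.9) and (a.10) yield $m(F)=O(\sqrt\varepsilon N^2+N)$. For small $\varepsilon$ and large $N$, this contradicts (a.6). ◇

### Proof of Theorem 2

The data lie in a finitely generated field, hence in a field $K$ as above. Choose $\mathcal C$ so that $K(\mathcal C)$ contains all characteristic roots. For large $N$, both sequences have the form $\sum a_\gamma(N)\gamma^N$. Here $a_\gamma\in K(\mathcal C)[X]$, and the nonzero roots $\gamma$ generate a subgroup $\Gamma\subset K(\mathcal C)^*$.

After splitting $N$ into residue classes and reindexing, assume that $\Gamma$ is torsion-free. The group ring

$$
\mathcal R=K(\mathcal C)[X][\Gamma]
$$

is then a unique factorization domain. The substitutions $X\mapsto N$ and $\gamma\mapsto\gamma^N$ define a homomorphism $\varphi\mapsto\varphi_N$ on it, and the two sequences come from elements $f,g\in\mathcal R$.

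The case $f=g=0$ is trivial. Assume $f\ne0$, and write $f=Gf'$ and $g=Gg'$ with $f',g'$ coprime. Let $\mathcal S_0$ consist of the poles of $\lambda$, together with the zeros and poles of the elements of $\Gamma$ and of the nonzero coefficients of $G,f',g'$. This set is finite. Take $\mathcal C^\circ$ disjoint from it.

*Step 1: for large $N$, all common zeros of $f'_N,g'_N$ lie in one finite set.* Since $K$ is algebraically closed, $\Gamma/(\Gamma\cap K^*)$ is torsion-free. Thus $\Gamma$ has a basis consisting of constants $\kappa_1,\ldots,\kappa_n$ and functions $\alpha_1,\ldots,\alpha_r$ that are independent modulo constants.

View $f',g'$ as functions on $\mathcal C^\circ\times\mathcal B\times\mathbb G_m^r$, where $\mathcal B=\mathbb A^1\times\mathbb G_m^n$. Then

$$
f'_N(P)=f'(P,\xi_N,\alpha(P)^N),\qquad \xi_N=(N,\kappa_1^N,\ldots,\kappa_n^N),
$$

and likewise for $g'$.

Their common zero set has codimension at least two. A component of codimension one cannot dominate $\mathcal C^\circ$, by coprimality. Nor can it be a whole fiber over a point of $\mathcal C^\circ$, since the nonzero coefficients are units.

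Hence the fibers of this zero set over $\mathcal B$ have dimension at most $r-1$, outside a proper closed subset of $\mathcal B$. By Lemma 2, $\xi_N$ avoids that subset for large $N$. If $r=0$, there are then no common zeros in $\mathcal C^\circ$. If $r\ge1$, two conclusions follow for the common zeros $P\in\mathcal C^\circ$.

First, the Laurent polynomials $f'(P,\xi_N,\cdot)$ and $g'(P,\xi_N,\cdot)$ are not both zero. Their coefficients have height $O(N+\operatorname{ht}P)$. Lemma 6 gives $\operatorname{ht}P=O(1+\operatorname{ht}P/N)$, so $\operatorname{ht}P$ is bounded for large $N$.

Second, by Bézout's theorem and projection, the points $y(P)$ lie in boundedly many irreducible varieties of bounded degree and dimension at most $r-1$. Lemma 9 therefore bounds the number of common zeros independently of $N$.

All the data are defined over one finite extension of $k_0$, and the set of common zeros is Galois stable over that extension. So the numbers $\lambda(P)$ have bounded degree as well as bounded height. By (H1), they lie in a finite set independent of $N$.

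*Step 2: an explicit exceptional set.* This step uses torsion points as in [6] and [8, Section 2.1]. Let $\mathcal Q\subset\Gamma$ be the finite set of quotients of distinct group elements that both occur in $f'$, or both occur in $g'$. Enlarge $\mathcal S_0$ to a set $\mathcal S$ in two ways.

- Add the points where two multiplicatively independent elements of $\mathcal Q$ are both roots of unity. If the pair is independent modulo constants, Lemma 4 gives finitely many such points. Otherwise there are none, since some monomial in the pair is a constant that is not a root of unity.
- For each maximal cyclic subgroup $\langle\chi\rangle$ that meets $\mathcal Q$, write $\Gamma=\langle\chi\rangle\times\Gamma'$. Expand $f',g'$ in $X$ and $\Gamma'$. The resulting coefficients in $K(\mathcal C)[\chi^{\pm1}]$ have no common factor, so some linear combination of them over this ring equals $1$. Add the poles of the functions occurring in this identity.

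Fix $P\notin\mathcal S$. We claim that it is a common zero for only finitely many $N$. If no element of $\mathcal Q$ is a root of unity at $P$, apply Lemma 2 to $f'_N(P)$.

Otherwise, all such elements lie in one group $\langle\chi\rangle$, and $\chi(P)$ is a root of unity. Restrict $N$ to a residue class modulo its order. Then $f'_N(P)$ and $g'_N(P)$ are exponential polynomials in the values at $P$ of elements of $\Gamma'$. Within each, no quotient of distinct roots is a root of unity. The identity above shows that their coefficients are not all zero. Lemma 2 proves the claim.

Together with Step 1, this shows that for all large $N$ the functions $f'_N,g'_N$ have no common zero outside $\mathcal S$.

*Step 3: orders at a fixed point.* For $P\in\mathcal C$ and $0\ne\varphi\in\mathcal R$, we show that $\operatorname{ord}_P\varphi_N$ is EQL and finite for large $N$. Choose a local parameter $\sigma$ and write $\gamma=\sigma^{o(\gamma)}\tilde\gamma$, with $\tilde\gamma$ a unit at $P$. Then

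$$
\varphi_N=\sum_o\sigma^{oN}\varphi_N^{[o]},\qquad \varphi_N^{[o]}=\sum_{o(\gamma)=o}a_\gamma(N)\tilde\gamma^N .
$$

The Laurent series of $\varphi_N^{[o]}$ starts above a fixed index. Each of its coefficients is an exponential polynomial in $N$ with roots among the $\tilde\gamma(P)$.

Restrict $N$ to a residue class modulo the order of the torsion subgroup of the group generated by these numbers. By Lemma 2, each coefficient is then either identically zero or nonzero for all large $N$. Not all are identically zero, because $\varphi_N^{[o]}\ne0$ for large $N$ by Lemma 2 over $K(\mathcal C)$. Thus $\operatorname{ord}_P\varphi_N^{[o]}$ is eventually constant. For large $N$, the smallest $o$ determines the order of $\varphi_N$.

*Step 4: the law.* For large $N$ and $P\notin\mathcal S$, Step 2 gives $\min(\operatorname{ord}_Pf_N,\operatorname{ord}_Pg_N)=\operatorname{ord}_PG_N$. The divisor of $G_N$ has degree zero. Therefore

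$$
d\cdot\deg\gcd(f_N,g_N)=\sum_{P\in\mathcal S,\ \lambda(P)\ne\infty}\min(\operatorname{ord}_Pf_N,\operatorname{ord}_Pg_N)-\sum_{P\in\mathcal S}\operatorname{ord}_PG_N. \tag{a.11}
$$

The right side is EQL by Step 3.

Formula (a.11) uses none of the constants of Step 1, and this makes the law computable. Splitting fields, factorizations and Laurent expansions are effective over finitely generated fields of characteristic zero. Multiplicative relations reduce, by taking divisors, to relations among algebraic numbers, which are computable [21]. Lemma 4 then gives $\mathcal S$. In Step 3, one inspects the coefficients in turn until one is not identically zero on the residue class. This search terminates, as shown there. ◇

### Proof of Theorem 1

Order the rows and columns by subsystems, and consider the square matrices

$$
I-\Phi_NA_{zv},\qquad\Theta_N(\lambda),\qquad\Xi_{\infty,N}^T\Xi_{\infty,N},\qquad\Xi_N(\mu)^T\Xi_N(\lambda).
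$$

In each, all but a bounded number of block rows at the two ends are shifts of one another and have bounded bandwidth. The end rows are independent of $N$ and involve only a bounded number of block columns at the two ends.

Compute the determinant as the exterior product of the rows, taken in order. After block row $i$, a term can contribute only if it contains all interior columns that no later row involves. Factor these out on the left. What remains lies in the exterior algebra on the end columns and a window of fixed width around $i$.

In the interior, passing from $i$ to $i+1$ applies a linear map $W$ independent of $i$ and $N$. So for large $N$ the determinant is $\pm c^TW^{N-N_1}b$, with fixed $b,c,N_1$ and a sign depending only on the parity of $N$. All four determinants are therefore LRSs.

By Lemma 2, the zero sets of the first three are eventually periodic. Their laws are computable by splitting into residue classes as in Step 3 above. This settles well-posedness, regularity and the rank condition on the real matrix $\Xi_{\infty,N}$.

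Let $\Delta_I(\lambda)$ be the maximal minors of $\Xi_N(\lambda)$. Their number may grow exponentially with $N$. By the Cauchy–Binet formula, the fourth determinant is

$$
H_N(\lambda,\mu)=\sum_I\Delta_I(\lambda)\Delta_I(\mu).
$$

Let $k\subset\mathbb R$ be generated by the matrix entries, and choose $\mu_1,\mu_2\in\mathbb C$ algebraically independent over $k$. We claim that

$$
\nu_o(N)=\deg\gcd\big(H_N(\lambda,\mu_1),H_N(\lambda,\mu_2)\big). \tag{a.12}
$$

If all minors vanish, both sides are infinite. Otherwise, let $\Delta\in k[\lambda]$ be their gcd and write $H_N=\Delta(\lambda)\Delta(\mu)H'(\lambda,\mu)$. The real polynomials $\Delta_I/\Delta$ have no common zero. Hence $H'(\lambda,\bar\lambda)>0$ for every $\lambda\in\mathbb C$. In particular, both $H'(\lambda,\mu_i)$ are nonzero polynomials.

A common zero $\lambda_0$ of them would be algebraic over both $k(\mu_1)$ and $k(\mu_2)$, and hence over $k$. Since $\mu_1$ is transcendental over $k$, the polynomial $H'(\lambda_0,\cdot)$ would vanish identically. This contradicts $H'(\lambda_0,\bar\lambda_0)>0$, and (a.12) follows.

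Theorem 2 now shows that $\nu_o$ is EQL, with a computable law in the stated cases. In particular, $\{N:\nu_o(N)=0\}$ is eventually periodic. Lemma 1 gives the assertion on complete observability. Applying the argument to the dual chain gives the assertions on controllability. ◇

### Proof of Theorem 3

For part 1, write a rational LRS as $c^TW^Nb$. Let $\mathbf\Sigma_0$ have one state with $\dot x=0$, and let it send $bx$ to $\mathbf\Sigma_1$. Each repeated subsystem multiplies its internal input by $W$ and passes it on. It also has one decoupled state, which is measured directly. Finally, $\mathbf\Sigma_0$ receives the last signal and outputs $c^TW^Nb\,x$.

This chain is well-posed, and it is observable exactly when $c^TW^Nb\ne0$. The terms with $N<3$ can be checked separately. Given the law and a length from which it holds, only finitely many further lengths would remain to be checked.

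For part 2, use the standard encoding of a two-counter machine on a grid. Let $S_1^\pm,S_2^\pm$ be the truncated shifts on the square. The matrices $I-S_i^+S_i^-$ and $I-S_i^-S_i^+$ project onto its four edges.

Let $C_N$ be a block matrix whose blocks are fixed noncommutative polynomials in these shifts. It is the output matrix of an array with $\dot x=0$: introduce an internal signal for each partial product occurring in the monomials. These signals depend on each other acyclically, so the array is well-posed. It is observable exactly when $C_N$ is of FCR.

Take a deterministic two-counter machine that starts with zero counters and clears them before halting. Restrict its configuration graph to counter values below $N$. Take two copies of this graph, with edge weight $2$ in the first and $1/2$ in the second. Join the halting configuration of each copy to the initial configuration of the other by an edge of weight $1$.

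The weighted adjacency matrix $W_N$ has the form just described, because counter updates are shifts and zero tests are edge projections. Each vertex has at most one outgoing edge. Hence

$$
\det(I-W_N)=\prod_{\text{cycles}}(1-\text{weight of the cycle}).
$$

A cycle within one copy has weight different from $1$. A cycle through both copies exists exactly when the machine halts without leaving the square, and its weight is $1$.

Take $C_N=I-W_N$. If the machine does not halt, the array is observable for every $N$. If it halts, the array is unobservable for every large $N$. The halting problem for these machines is undecidable [22].

Finally, the other two edge projections test whether a counter equals $N-1$. Use a machine that sets one counter to $1$, doubles it repeatedly, and clears it and halts when the result equals $N-1$. The initial value $1$ is tested as well. The resulting array is unobservable exactly when $N-1$ is a power of two. ◇
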